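# The Price of Learning for a Forager in a Changing Environment

Claude

*Autonomous unpublished manuscript*

An animal that has to learn while it feeds obtains less food than one that knows its environment. We ask how much less. We consider finitely many types of smoothly depleting patch, whose proportions change according to an arbitrary stochastic process. When the proportions move along a known smooth curve, information has a price in food which depends on the current habitat but not on the law of change. The least possible loss, counted in units of this price, equals a mutual information. The equality holds to any given relative accuracy, uniformly over laws and horizons, apart from an explicit remainder. The remainder is zero if change is confined to a small enough range and occurs between long foraging bouts, and it is negligible for slow Brownian drift. We give a rule which is optimal in this sense. If change is stationary, a version of it remains so in the long run without knowing the law. Finally, for slow Brownian drift with two patch types, a suitably tuned exponential average of past rewards is asymptotically optimal among all rules.

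## Introduction

The marginal value theorem (Charnov, 1976) tells an animal to leave a patch when its intake rate falls to the best rate that the environment can sustain. Ollason (1980) objected that an animal which is still learning this rate cannot be foraging optimally. McNamara & Houston (1985) replied that one can ask which learner does best. They showed that a running average of the animal's own rewards converges to the optimal rate in a constant environment (see also McNamara, 1985). For a changing environment they proposed an exponentially weighted average, and noted that optimality can be defined once the law of change is given. They did not determine the optimal rule or its loss.

Later work has mainly concerned particular laws or orders of magnitude. McNamara & Houston (1987) studied how past observations should be weighted. For constant environments, Neely (2021) and Boursier *et al.* (2021) obtained the order of the loss in closely related scheduling problems. Neely (2024) bounded the time needed to adapt after a change, and Gafni *et al.* (2026) bounded the cost of tracking a mean that jumps. Kilpatrick & El Hady (2026) point out that a forager can learn patch proportions faster by leaving early, so that the problem involves control as well as estimation.

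The closest results for arbitrary laws come from information theory. Russo & Van Roy (2016) introduced the ratio of squared regret to information gained. Min & Russo (2023) used it to bound regret in changing environments by entropy rates and rate-distortion functions. These bounds do not identify the optimal loss. Duncan (1970) proved an exact identity between information and filtering error, but for a passive observer in Gaussian white noise.

We prove a counterpart of Duncan's identity for a forager, whose observations are not Gaussian and depend on its own decisions. The main difficulty is to make the approximation error proportional to the information, which may be far smaller than the time spent foraging.

## The Model Environment

There are $k$ patch types. After time $x$ on a patch of type $i$ the reward rate is $r_i(x)$, and the following journey takes time $\tau_i>0$. No visit exceeds $t_{\max}$. We assume that $r_i$ is twice continuously differentiable with $r_i'<0$. All optimal rates lie in a compact interval $J$, and $r_i(t_{\max})<\theta<r_i(0)$ for $\theta\in J$.

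An animal which leaves when the rate falls to $\theta$ spends time $T_i(\theta)=r_i^{-1}(\theta)+\tau_i$ on the visit and journey. Its reward less $\theta T_i(\theta)$ is

$$g_i(\theta)=\max_x\Big\{\int_0^x r_i-\theta(x+\tau_i)\Big\},\qquad g_i'=-T_i. \tag{1}$$

A *habitat* is a vector $p$ of proportions of the types. Its optimal rate $\gamma=\gamma(p)$ solves $\sum p_ig_i(\gamma)=0$. Put

$$\bar T=\sum p_iT_i(\gamma),\qquad \kappa=\frac{\sum p_i|T_i'(\gamma)|}{\bar T},\qquad \sigma_0^2=\frac{\sum p_ig_i(\gamma)^2}{\bar T}. \tag{2}$$

A threshold $\theta$ near $\gamma$ loses about $\frac12\kappa(\theta-\gamma)^2$ per unit time, and $\sigma_0^2$ is the variance per unit time of an optimal forager's intake.

An *environment* is a random right-continuous path of habitats $p(s)$, unaffected by the animal. We write $\gamma(s)=\gamma(p(s))$. The $n$th patch is reached at time $S_n$, and its type $i_n$ is drawn afresh from $p(S_n)$. It yields reward $R_n$, and $T_n=S_{n+1}-S_n$. We allow any $S_1$ between $0$ and $t_{\max}+\max\tau_i$. A rule may recognise the type on arrival, remember everything, randomise, and use the law of the environment.

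With $\gamma_n=\gamma(S_n)$, put $\ell_n=g_{i_n}(\gamma_n)-(R_n-\gamma_nT_n)\ge0$. The expected loss of food up to time $t$ is

$$L=E\sum_{S_n<t}(\gamma_nT_n-R_n)=E\sum_{S_n<t}\ell_n. \tag{3}$$

This is the shortfall from the rate prescribed by the marginal value theorem. We write $L^*$ for its infimum over all rules.

## Price and Information

A *family* is a twice continuously differentiable curve of habitats $p(\theta)$, $\theta\in J$, with positive proportions and $\gamma(p(\theta))=\theta$. Its noise level $\sigma$ is given by

$$\sigma(\theta)^2=\bar T\Big/\sum_i \frac{p_i'(\theta)^2}{p_i(\theta)}. \tag{4}$$

Differentiating $\sum p_i(\theta)g_i(\theta)=0$ gives $\sum p_i'g_i=\bar T$. Hence $\sigma\le\sigma_0$ by the Cauchy–Schwarz inequality, with equality exactly when $p_i'=p_ig_i/\sigma_0^2$. We then call the family *least favourable*. With two patch types every family is least favourable.

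If the environment stays in a family, we use the $\sigma$ of equation (4). Otherwise we take any positive continuously differentiable $\sigma$ such that $\sigma_0(p)\le\sigma(\gamma(p))$ for all habitats that can occur. The *price*, and the loss in units of the current price, are

$$c(p)=\kappa(p)\,\sigma(\gamma(p))^2,\qquad \Lambda=E\sum_{S_n<t}\frac{\ell_n}{c_n}, \tag{5}$$

where $c_n=c(p(S_n))$.

Choose $U$ with $U'=1/\sigma$, and put $K=U(J)$ and $u(s)=U(\gamma(s))$. Thus $u$ is the optimal rate measured in units of noise. Let $W$ be an independent standard Brownian motion, and define

$$I=\text{the mutual information, in nats, between } u \text{ and } \Big(\int_0^s u+W(s)\Big)_{s\le t}. \tag{6}$$

This quantity does not involve the animal's behaviour.

To describe the remainder, divide time into bouts $[(j-1)N,jN)$, and take $t=HN$ with $H$ an integer. Let $\Omega$ be the expected sum over bouts of the squared oscillation of $u$ within the bout. For constants $\delta$, $C$ and a positive integer $M$, put

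$$\Gamma=M+te^{-\sqrt M/C}+\sum_{M<j\le H}P\{u\text{ oscillates by more than }\delta\text{ over bouts }j-M,\dots,j\}. \tag{7}$$

We call the environment *narrow* if $u$ stays in a known interval of length $\delta$, and in that case we put $\Gamma=0$ instead. The remainder is $\Delta=\Omega+\Gamma$.

## The Learning Rule

From each patch the animal extracts a number $h_{i}(\theta)$. There are two versions of the rule.

- The *intake* version uses $h_i=g_i$. This is just $R_n-\theta T_n$, so patch types need not be recognised. It applies whenever $\sigma_0\le\sigma$.
- The *score* version applies in a family, and uses $h_i=\sigma^2p_i'/p_i$.

They coincide in a least favourable family. In both versions $h_i$ is Lipschitz, and Taylor's theorem and the definitions give

$$\sum p_ih_i(\theta)=(\gamma-\theta)\bar T+O((\gamma-\theta)^2),\qquad \sum p_ih_i(\gamma)^2\le\sigma(\gamma)^2\bar T. \tag{8}$$

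The animal keeps a rough estimate $b_j\in K$ and weights $\Pi_j$ on sequences $f=(f_1,f_2,\dots)$ in $K$. Each sequence is a hypothesis about $u$ in successive bouts. Initially $b_1$ is arbitrary and $\Pi_1=\Pi$ is a probability measure. Let $\varphi$ denote truncation to $[-16\delta,16\delta]$, and let $\varepsilon>0$ be small. In bout $j$ the animal acts as follows.

(a) It chooses $a_j$ in the band $K\cap[b_j-4\delta,b_j+4\delta]$ so that $\int\varphi(f_j-a_j)\,d\Pi_j=0$. If the integral is positive throughout the band it takes the upper end, and if negative the lower end.

(b) It leaves each patch reached in the bout at the threshold $\theta_j=U^{-1}(a_j)$.

(c) With $z_n=h_{i_n}(\theta_j)/\sigma(\theta_j)$, and summing over these patches, it forms

$$x_j=\sum z_n\pm\Big(N-\sum z_n^2\Big)_+^{1/2},\qquad y_j=\sum\frac{R_n-\theta_jT_n}{\sigma(\theta_j)}.$$

The sign is chosen by a fair coin. This brings the noise up to a standard level.

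(d) It multiplies the weight of each $f$ by $e^{A_j(f)}$, where

$$A_j(f)=\varphi(f_j-a_j)\,x_j-\tfrac12(1+4\varepsilon)N\varphi(f_j-a_j)^2. \tag{9}$$

(e) It takes $b_{j+1}$ to be the point of $K$ nearest to $b_j+M^{-1/2}(y_j/N+a_j-b_j)$. In a narrow environment it instead keeps $b_j$ at the centre of the known interval.

We write $Q$ for the true law of $(u(0),u(N),u(2N),\dots)$.

## Optimal Learning in the Simplest Case

Fix a family and an accuracy $\eta>0$. There are then $N$ and $\delta$ such that every narrow environment in the family which changes only between bouts satisfies

$$(1-\eta)\,cI\le L^*\le(1+\eta)\,cI. \tag{10}$$

Here $c$ is the price at any point of the narrow range. There is no additive error, and no assumption of stationarity, mixing or a Markov property. The horizon is any whole number of bouts. Equation (10) follows from Theorem 1 below, since $\Delta=0$ and the price varies by a factor $1+O(\delta)$.

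Table 1 gives the price in the three habitats used by McNamara & Houston (1985). Each has two equally common types with rates $r_i(0)e^{-x}$, travel time $1$, and $\gamma=0.318$.

**Table 1.** *The price of one nat*

| Habitat | Initial rates | $c$ | $c$ as % of mean reward per patch |
|---|---|---|---|
| A | 0.8, 1.1823 | 0.012 | 1.7 |
| B | 0.6, 1.3277 | 0.043 | 6.7 |
| C | 0.4, 1.4203 | 0.086 | 14.6 |

## Optimal Learning in the General Case

Fix the patch types, $J$, and either a family or a noise bound $\sigma$. For each $\eta\in(0,1)$ there are positive constants $\varepsilon,N,\delta,C$ for which the next three theorems hold. They do not depend on the law of the environment, on $M$, or on $t=HN$.

**Theorem 1.** *Suppose that the environment stays in a family.*

*(a) Every rule has*

$$\Lambda\ge(1-\eta)I-C\Delta. \tag{11}$$

*Moreover, the mutual information between the environment and the animal's whole experience is at most $(1+\eta)\Lambda+C\Delta$.*

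*(b) The score version of the rule, with $\Pi=Q$, has*

$$\Lambda\le(1+\eta)I+C\Delta\quad\text{and}\quad L\le(1+\eta)L^*+C\Delta. \tag{12}$$

*(c) Whatever the size of the changes, $I/C-C\Omega\le L^*\le C(I+\Omega)$.*

Part (a) gives a quantitative form to Ollason's objection: up to the stated errors, each nat that the animal learns costs at least the current price. Part (b) shows that it need pay no more. In particular, leaving early in order to sample brings no leading-order advantage when $\Delta$ is negligible. Part (c) has no term $\Gamma$, and so remains informative for rare large jumps.

The upper bound needs neither a family nor a correct prior. Below, KL denotes relative entropy, taken over the first $H$ coordinates.

**Theorem 2.** *For either version of the rule, any environment to which that version applies, and any $\Pi$,*

$$\Lambda\le(1+\eta)\{I+\mathrm{KL}(Q\|\Pi)\}+C\Delta. \tag{13}$$

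Suppose that $\sigma$ comes from a least favourable family. The intake version then guarantees equation (13) in every environment with $\sigma_0\le\sigma$, however the composition of the habitat varies. By equation (11), this guarantee is sharp in the worst case for each law of $\gamma(s)$.

**Theorem 3.** *There is a single $\Pi$ such that, in every environment of Theorem 2 with $\gamma(s)$ stationary,*

$$\Lambda\le(1+\eta)I+C\Delta+o(t)\qquad(t\to\infty).$$

*In a family, the score version also has $L\le(1+\eta)L^*+C\Delta+o(t)$. The terms $o(t)$ may depend on the environment.*

Thus the law of change is needed to define the optimum, but in the long run an animal can approach it without knowing that law. The theorems are proved in Appendices 1–4.

## The Best Memory in a Drifting Environment

The exponentially weighted rule of McNamara & Houston (1985) can be written

$$\theta_{n+1}=\theta_n+\frac{R_n-\theta_nT_n}{D_n},\qquad D_n=T_n+e^{-\alpha T_n}D_{n-1}, \tag{14}$$

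where $\theta_n$ is the threshold on the $n$th patch. We take $D_0=1/\alpha$ and project each threshold onto $J$.

**Theorem 4.** *Take a least favourable family, for example any family with two patch types. Let $u$ be stationary reflected Brownian motion on $K$ with variance $q$ per unit time, and let $\bar c$ be the mean price. As $q\to0$, every rule has*

$$\liminf_{t\to\infty}L/t\ge(1-o(1))\,\tfrac12\bar c\sqrt q.$$

*Rule (14) with $\alpha=\sqrt q$ has $\limsup_{t\to\infty} L/t\le(1+o(1))\frac12\bar c\sqrt q$.*

The proof is in Appendix 5. The range of $u$ need not be small. In the original units, $\alpha$ is the volatility of the optimal rate divided by $\sigma_0$. This is the familiar gain of linear filtering and tracking (Kalman & Bucy, 1961; Benveniste *et al.*, 1990). The theorem shows that no other foraging rule improves on it to leading order. The optimal animal pays for half a nat in each memory span $1/\alpha$.

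## Discussion

Within a family, and when the remainder is negligible, the cost of learning separates into two factors. The habitat sets the price, and the law of change sets the amount of information that must be bought. Slow learning need not be expensive. In habitat C, if the optimal memory span is 40 time units, the leading term in Theorem 4 is about 0.3% of intake.

The results have limits. Gain curves are smooth, every type is worth entering, and change is independent of the animal. For large abrupt changes we determine the loss only within a constant factor. For environments outside a family we obtain an upper bound which is sharp in the worst case, but a particular environment may offer extra cues. The constants $N$, $\delta$ and $C$ have not been optimised. Finally, the general rule may be demanding to compute, whereas rule (14) stores two numbers.

## APPENDIX 1

## Conventions and Facts about White Noise

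We choose $\varepsilon$ small given $\eta$, then $N$ large, and then $\delta$ small. Constants in $O(\cdot)$ depend only on the model. Those in $O_N(\cdot)$ may also depend on $\varepsilon$ and $N$. The constant $C$ may depend on $\delta$ as well, and may grow from line to line. Each bout contains between $1$ and $O(N)$ arrivals, whose times $T_n$ sum to $N+O(1)$.

For a signal $u$ with $E\int_0^t u^2<\infty$, let $I_\lambda(u)$ be the information about $u$ in $\lambda\int u+W$. We use two published results.

- $I_1(u)$ is half the integrated minimum mean square error in estimating $u(s)$ from observations up to time $s$ (Duncan, 1970).
- $dI_\lambda/d(\lambda^2)=\frac12\mathrm{mse}_\lambda$, where $\mathrm{mse}_\lambda$ is the integrated minimum mean square error given all the observations. This error is non-increasing in $\lambda$ (Guo *et al.*, 2005).

Thus $I_\lambda$ is concave in $\lambda^2$, and for $\lambda\le1$

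$$\lambda^2I_1\le I_\lambda\le I_1,\qquad \tfrac12\lambda^2\,\mathrm{mse}_\lambda\le I_\lambda. \tag{A1.1}$$

For two jointly distributed signals,

$$I_1(v)\le\frac{I_1(u)}{1-\varepsilon}+\frac1{2\varepsilon}E\int_0^t(u-v)^2. \tag{A1.2}$$

To see this, observe $u$ in noise of variance $1-\varepsilon$, and $v-u$ in independent noise of variance $\varepsilon$. The sum is an observation of $v$ in unit noise. Its information is at most the sum of the two separate informations, and concavity bounds these by the two terms shown.

Put $v_j=u((j-1)N)$, and let $\omega_j$ be the supremum of $|u-v_j|$ over bout $j$. Then $\sum E\omega_j^2\le\Omega$. Observing the step function $v$ in white noise is equivalent to observing

$$Y_j=\lambda\sqrt N\,v_j+Z_j, \tag{A1.3}$$

where the $Z_j$ are standard normal and independent of everything else. By equation (A1.2), each of $I$ and $I_1(v)$ is at most $1+O(\varepsilon)$ times the other, plus $C\Omega$.

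## APPENDIX 2

## The Performance of the Rule

We prove Theorem 2, which includes the first inequality in (12). The argument combines exponential weighting (Cesa-Bianchi & Lugosi, 2006) with Lindeberg's replacement method (see Korada & Montanari, 2011).

For later use we allow $v_j$ to be rounded to a grid in $K$ of spacing $\delta'\le\delta$. In that case $Q$ denotes the law of the rounded sequence, and $\delta'^2t$ is added to $\Omega$.

Put $e_j=a_j-v_j$. Call bout $j$ *good* if $|b_j-v_j|\le4\delta$ and $\omega_j\le2\delta$. In a good bout $|e_j|\le8\delta$. Expectations within a bout are conditional on the environment and on the history before the bout. We write $\bar T_n$ for the conditional mean of $T_n$ just before its type is drawn, so that $E\sum\bar T_n=N+O(1)$.

*Part 1. The expected number of bad bouts is at most $C\Gamma$*

A narrow environment has none. Otherwise fix $j>M$ and a path which oscillates by at most $\delta$ over bouts $j-M,\dots,j$. Put $u_0=u((j-1)N)$ and $u_n=u(S_n)$.

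Consider one of these bouts, with values $a,b,\theta$. By equation (1), the conditional mean of $(R_n-\theta T_n)/\sigma(\theta)$ is

$$\chi_n\bar T_n(u_n-a),\qquad \chi_n=1+O(|u_n-a|), \tag{A2.1}$$

where $\chi_n$ lies between positive constants of the model. The bounded variable $y/N+a-b$ therefore has mean

$$N^{-1}E\sum\bar T_n\{\chi_n(u_n-b)+(1-\chi_n)(a-b)\}+O(\delta/N).$$

If $b-u_0\ge2\delta$, then $b-u_n\ge\delta$, and the second term in braces is $O(\delta)(b-u_n)$. The mean is then at most $-1/C$.

Let $F_i=\exp\{\zeta\sqrt M(b_i-u_0-2\delta)\}$, with $\zeta>0$ a small constant. It follows that $EF_{i+1}\le(1-1/C)EF_i+C$ in these bouts. The projection in step (e) adds at most $1$ to $F_{i+1}$. Since $F_{j-M}\le e^{C\sqrt M}$, we obtain $EF_j\le C$.

Markov's inequality and the symmetric argument give $|b_j-u_0|\le3\delta$, except with probability $Ce^{-\sqrt M/C}$. Summing over $j$ proves the claim.

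*Part 2. Moments in a good bout*

Dropping the index $j$, we have

$$|Ex+Ne|\le\varepsilon N|e|+C\omega, \tag{A2.2}$$

$$(1-\varepsilon)N\le\operatorname{Var}x\le Ex^2\le(1+\varepsilon)N, \tag{A2.3}$$

$$E\sum\ell_n/c_n\le\tfrac12(1+\varepsilon)Ne^2+C\omega^2. \tag{A2.4}$$

By equation (8), $z_n$ has conditional mean $(1+O(\delta))\bar T_n(u_n-a)$. This gives equation (A2.2). It also shows that $Ex=O_N(\delta)$ and

$$Ex^2=E\max\Big(N,\sum z_n^2\Big)+O_N(\delta).$$

The conditional mean of $z_n^2-T_n$ is at most $O(\delta)$. Hence $\sum z_n^2$ is at most $N+O(1)+O_N(\delta)$ plus a martingale of variance $O(N)$. This gives equation (A2.3).

Finally, Taylor's theorem gives

$$\frac{\ell_n}{c_n}=(1+O(\delta))\,\frac{|T_{i_n}'|}{2\kappa}\,(a-u_n)^2, \tag{A2.5}$$

and equation (A2.4) follows from the definition of $\kappa$.

*Part 3. The total weight stays small*

Let angle brackets denote an average under the normalised weights $\Pi_j$, and write $\varphi=\varphi(f_j-a_j)$. In a good bout, expanding the exponential and using equation (A2.3) gives

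$$E\langle e^{A_j}\rangle\le1+\langle\varphi\rangle Ex-\varepsilon N\langle\varphi^2\rangle.$$

Since $v_j$ lies in the band, step (a) ensures that $\langle\varphi\rangle e\ge0$. Equation (A2.2) then gives $\langle\varphi\rangle Ex\le C\omega|\langle\varphi\rangle|$. Therefore $E\langle e^{A_j}\rangle\le1+C\omega^2$.

In a bad bout $|A_j|\le C$. By Jensen's inequality and Part 1,

$$E\log\int\exp\Big(\sum_{j\le H}A_j\Big)d\Pi\le C\Delta. \tag{A2.6}$$

*Part 4. Replacement by Gaussian noise*

Put $d_j=f_j-v_j$ and $\bar d_j=d_j\mathbf 1\{|d_j|\le8\delta\}$. In a good bout, $\varphi=d-e$ whenever $|d|\le8\delta$. Substitute $x=\xi+Ex$ into equation (9), and use equation (A2.2) together with the identity

$$-Ne(\bar d-e)-\tfrac12N(\bar d-e)^2=\tfrac12Ne^2-\tfrac12N\bar d^{\,2}.$$

For some $\varepsilon'=O(\varepsilon)$ this gives

$$A_j\ge(\bar d-e)\xi+\tfrac12(1-\varepsilon')Ne^2-C\omega^2-P_j, \tag{A2.7}$$

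where

$$P_j=\tfrac12(1+\varepsilon')N\bar d_j^{\,2}+C\mathbf 1\{|d_j|>8\delta\}.$$

Take $\lambda^2=1-2\varepsilon$, and define

$$B_j=\lambda\sqrt N\,\bar d_jZ_j-P_j,\qquad W_j=E\log\int\exp\Big(\sum_{i\le j}A_i+\sum_{j<i\le H}B_i\Big)d\Pi.$$

To compare $W_j$ with $W_{j-1}$, condition also on $Z_i$ for $i>j$. Let $\mu$ be the probability measure proportional to $\exp(\sum_{i<j}A_i+\sum_{i>j}B_i-P_j)\,\Pi$, and put $\psi(z)=\log\int e^{z\bar d_j}d\mu$.

The range of $\bar d_j$ is at most $16\delta$, so $|\psi'''|\le16\delta\psi''$. Hence $\psi(z)-z\psi'(0)$ lies between $\frac12\psi''(0)z^2e^{-16\delta|z|}$ and $\frac12\psi''(0)z^2e^{16\delta|z|}$. The variable $\xi$ is centred, is $O(N)$, and has variance at least $(1-\varepsilon)N>\lambda^2N$. For small $\delta$ it follows that

$$E\psi(\xi)\ge E\psi(\lambda\sqrt NZ_j),$$

whatever $\mu$ may be. The replacement therefore introduces no additive error in a good bout. In a bad bout $A_j-B_j\ge-C(1+|Z_j|)$. Summing, and using equations (A2.6) and (A2.7), we find

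$$\tfrac12(1-\varepsilon')N\sum E[e_j^2;\text{ good}]\le-W_0+C\Delta. \tag{A2.8}$$

*Part 5. The Gaussian term*

Let $\rho$ be the posterior law of $v$ given the observations (A1.3), under the prior $Q$. Let $m_j=E\operatorname{Var}_\rho(f_j)$. Jensen's inequality gives

$$W_0\ge\sum E\int B_j\,d\rho-E\,\mathrm{KL}(\rho\|\Pi).$$

Since the mean of $\rho$ is $Q$, we have $E\,\mathrm{KL}(\rho\|\Pi)=I_\lambda(v)+\mathrm{KL}(Q\|\Pi)$.

Draw $f$ from $\rho$. Given $Y$, the sequences $f$ and $v$ are independent with the same law, so $Ed_j^2=2m_j$. Gaussian integration by parts gives

$$E\Big[Z_j\int\bar d_j\,d\rho\Big]=\lambda\sqrt N\,E\operatorname{Cov}_\rho(\bar d_j,d_j).$$

Consequently

$$E\int B_j\,d\rho\ge-O(\varepsilon)Nm_j-C\,P\{|d_j|>8\delta\}.$$

The last probability is zero in a narrow environment. Otherwise, average $Y_i/(\lambda\sqrt N)$ over the preceding $M$ bouts. This estimate is within $4\delta$ of $v_j$, except on the oscillation event in (7) and an event of probability at most $2e^{-M/C}$. It misses $f_j$ with the same probability as it misses $v_j$. Hence $\sum P\{|d_j|>8\delta\}\le C\Gamma$.

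By equation (A1.1), $N\sum m_j\le2I_\lambda(v)/\lambda^2$. Therefore

$$-W_0\le(1+O(\varepsilon))I+\mathrm{KL}(Q\|\Pi)+C\Delta.$$

Equations (A2.4) and (A2.8), with Part 1, now prove Theorem 2.

*Part 6. A prior for all stationary laws*

We use the mixture idea of universal coding (Davisson, 1973). Take a sequence of finite grids with spacing tending to zero. Let $\Pi$ be a mixture giving positive weight to every finite-order Markov chain on these grids whose initial and transition probabilities are positive and rational.

Fix a grid. The rounded sequence is stationary, and its conditional entropy given the preceding $r$ terms decreases to its entropy rate as $r\to\infty$. Some chain in the mixture therefore has arbitrarily small relative entropy rate from $Q$. Hence $\mathrm{KL}(Q\|\Pi)=o(t)$.

Equation (13) holds with an extra term $C\delta'^2t$ for every sufficiently fine grid. This proves the first assertion of Theorem 3.

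## APPENDIX 3

## No Rule Does Better

Here the environment stays in a family, which we parametrise by $u$, and $v_j$ is not rounded. The score $s_i=\partial_u\log p_i$ has mean zero and, by equation (4), variance $\bar T$.

Fix any rule. Let $X_j$ be the sequence of types met in bout $j$. Let $\mathcal F_j$ consist of $X_1,\dots,X_{j-1}$ and all the animal's private random choices.

We need a new rough estimate. For $j>M$, solve $\sum g_{i_n}(\theta)=0$ over the first $M$ patches reached in bouts $j-M,\dots,j-1$, using the appropriate end of $J$ if there is no root. Put $b_j=U(\theta)$. For $j\le M$ choose $b_j$ arbitrarily, and in the narrow case use the centre of the interval.

Call a path *good* for bout $j$ if $|u-b_j|\le3\delta$ throughout the bout. Outside the oscillation event in (7), Azuma's inequality applied at $U(\theta)=v_j\pm2\delta$ shows that the path is good except with probability $2e^{-M/C}$. The probabilities of a bad path therefore sum to at most $C\Gamma$.

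*Part 1. A single bout*

Fix the history $\mathcal F_j$, and let $\nu$ be the number of arrivals in the bout. Call the history *orderly* if $E|\bar T\nu-N|\le\varepsilon N$ when $u$ is held at $b_j$.

For any law $\mu$ of the path, let $I_\mu(X)$ be the information between the path and $X_j$. Let $\Lambda_\mu$ be the expected value of $\sum\ell_n/c_n$ over the bout.

Suppose first that $\mu$ is carried by good paths. Let $a$ and $w$ be the mean and variance of $v_j$. We claim that $I_\mu(X)=O_N(\delta^2)$, that $\Lambda_\mu\ge1$ if the history is not orderly, and that for an orderly history

$$|I_\mu(X)-\tfrac12Nw|\le O(\varepsilon)Nw+CE_\mu\omega_j^2, \tag{A3.1}$$

$$\Lambda_\mu\ge\tfrac12(1-O(\varepsilon))Nw-CE_\mu\omega_j^2. \tag{A3.2}$$

Relative to the constant path $a$, the likelihood ratio of $X_j$ is

$$\mathcal L_u=\prod\frac{p_{i_n}(u(S_n))}{p_{i_n}(a)}=1+(v_j-a)\Psi+O_N\big((v_j-a)^2+\omega_j\big), \tag{A3.3}$$

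where $\Psi=\sum s_{i_n}(a)$. All these ratios are $1+O_N(\delta)$. Expanding the relative entropy gives

$$I_\mu(X)=\tfrac12(1+O_N(\delta))\,E_a\operatorname{Var}_\mu(\mathcal L_u)=O_N(\delta^2).$$

By Wald's identity $E_a\Psi^2=\bar TE_a\nu$, which is $(1+O(\varepsilon))N$ for an orderly history. The remainder in (A3.3) has mean square $O_N(\delta^2w+E_\mu\omega_j^2)$. This proves equation (A3.1).

Next, truncate the rate at which the animal leaves patch $n$ to the range of rates allowed by good paths. This can only reduce $\ell_n$. Let $a_n$ be the result on the scale of $u$. Apply equation (A2.5), and change measure to the constant path $a$ at the cost of a factor $1+O_N(\delta)$. The types are now independent of the path, so

$$E_\mu(a_n-u(S_n))^2\ge(1-\varepsilon)w-\varepsilon^{-1}E_\mu\omega_j^2.$$

Since $E_a\sum|T_{i_n}'|/\kappa=\bar TE_a\nu$, equation (A3.2) follows.

Finally, $|T_n-T_{i_n}(\gamma_n)|=O(\sqrt{\ell_n})$ because $r_i'<0$. Also $\sum T_{i_n}(\gamma_n)$ differs from $\bar T\nu$ by $O_N(\delta)$ plus a martingale of variance $O(N)$. Hence

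$$E|\bar T\nu-N|\le O(\sqrt{N\Lambda_\mu})+O(\sqrt N)+O_N(\delta).$$

For large $N$ and small $\delta$, a history which is not orderly must have $\Lambda_\mu\ge1$. The claims are proved.

Now let $\mu$ be arbitrary, with mass $\pi$ on bad paths. Let $\mu'$ be $\mu$ conditioned on good paths, and let $w$ refer to $\mu'$. Then

$$0\le I_\mu(X)-(1-\pi)I_{\mu'}(X)\le C\pi,\qquad \Lambda_\mu\ge(1-\pi)\Lambda_{\mu'}. \tag{A3.4}$$

The first inequality is concavity of information. The second follows by comparing each law of $X_j$ with its average under $\mu'$, since likelihood ratios are bounded.

For the observation (A1.3) we have $I_\mu(Y_j)\le\frac12\lambda^2N(1-\pi)w+C\pi$. We can therefore choose $\lambda^2=1-O(\varepsilon)$ so that, for every orderly history and every $\mu$,

$$I_\mu(Y_j)-I_\mu(X)\le C(\pi+E_\mu\omega_j^2). \tag{A3.5}$$

*Part 2. Proof of Theorem 1(a)*

We exchange observations one at a time, as in the comparison of channels (Körner & Marton, 1977). Put $V_j=I(u;Y_j,\dots,Y_H\mid\mathcal F_j)$. Expanding $I(u;X_j,Y_{>j}\mid\mathcal F_j)$ in both orders gives

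$$V_j-V_{j+1}=I(u;X_j\mid\mathcal F_j)+I(u;Y_j\mid\mathcal F_j,Y_{>j})-I(u;X_j\mid\mathcal F_j,Y_{>j}). \tag{A3.6}$$

Let $\pi_j,w_j,\Lambda_j$ be the quantities of Part 1 for the law of $u$ given $\mathcal F_j$. Put $G_j=\frac12N(1-\pi_j)w_j$ for orderly histories, and $G_j=0$ otherwise. By equations (A3.2) and (A3.4),

$$\Lambda_j\ge(1-O(\varepsilon))G_j-CE[\omega_j^2\mid\mathcal F_j]. \tag{A3.7}$$

For an orderly history, apply equations (A3.1) and (A3.4) to the first term on the right of (A3.6). Apply equation (A3.5) to the other two, with $\mu$ conditioned also on $Y_{>j}$.

For any other history, the two positive terms total at most $O_N(\delta^2)+C\pi_j$. This is at most $\varepsilon\Lambda_j+C\pi_j$, because $\Lambda_j\ge1-\pi_j$.

Summing over $j$ shows that both $V_1$ and $\sum I(u;X_j\mid\mathcal F_j)$ are at most

$$(1+O(\varepsilon))\sum EG_j+\varepsilon\Lambda+C\Delta. \tag{A3.8}$$

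By equation (A3.7), this is at most $(1+O(\varepsilon))\Lambda+C\Delta$. The sum is the information in the animal's whole experience. By Appendix 1, $V_1=I_\lambda(v)\ge(1-O(\varepsilon))I-C\Omega$. This proves Theorem 1(a).

*Part 3. Optimality in units of food*

Let rule $B$ satisfy $\Lambda^B\le(1+O(\varepsilon))I+R$ for some $R\ge0$, and let $A$ be any rule. We show that

$$L^B\le(1+O(\varepsilon))L^A+C(\Delta+R). \tag{A3.9}$$

Run both rules in the same environment. Let $\mathcal F_j$ be their joint history, with $b_j$ computed from the experience of $A$. Write $P_u$ for the law of either animal's next bout given its history and the path.

On a good path, couple the bouts by tossing a coin. With probability $1-\varepsilon$, both animals read their types from one independent sequence with law $p(v_j)$. Otherwise they draw their bouts independently from their residual laws

$$\{P_u-(1-\varepsilon)P_{v_j}\}/\varepsilon.$$

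These are probability laws when $\delta$ is small. On a bad path, let the coin show its second face, and draw the bouts independently from the laws $P_u$. Each animal then has the correct marginal law.

Let $X_j$ now comprise the coin and both bouts. Its likelihood ratios relative to a good constant path are bounded. On good paths they satisfy (A3.3), with a new $\Psi$ for which

$$E_a\Psi^2=(1-\varepsilon)\bar TE_a\max(\nu^A,\nu^B)+\varepsilon\bar TE_a(\nu^A+\nu^B).$$

Call the joint history orderly if it is orderly for both animals. The expression above is then $(1+O(\varepsilon))N$. Parts 1 and 2 therefore give equation (A3.7) for each animal, with a common $G_j$. They also give the bound (A3.8) on $V_1$, with $\Lambda^A+\Lambda^B$ in place of $\Lambda$.

Let $\mathcal E_j\ge0$ be the amount by which $\Lambda_j^B$ exceeds the right side of (A3.7). Then $\Lambda_j^B\le\Lambda_j^A+\mathcal E_j$. The hypothesis on $B$ and the bound (A3.8) give

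$$\sum E\mathcal E_j\le O(\varepsilon)(I+\Lambda^A)+C(\Delta+R).$$

For either animal, the conditional loss of food in the bout is $(1+O(\delta))c(b_j)\Lambda_j+O_N(\pi_j)$. Multiply $\Lambda_j^B\le\Lambda_j^A+\mathcal E_j$ by $c(b_j)$, take expectations and sum. Since $I\le2\Lambda^A+C\Delta$ and $\Lambda^A=O(L^A)$, equation (A3.9) follows.

This completes the proofs of Theorems 1(b) and 3.

## APPENDIX 4

## Changes of Any Size

We prove Theorem 1(c). The price lies between positive constants, so it is enough to bound $\Lambda$.

For any law $\mu$ of the path, let $w=\operatorname{Var}_\mu(v_j)$. Comparison with the constant path at the mean of $v_j$ gives $I_\mu(X)\le C(w+E_\mu\omega_j^2)$.

The first patch of the bout alone shows that both $I_\mu(X)$ and $\Lambda_\mu$ are at least $w/C-CE_\mu\omega_j^2$. For the information, use Pinsker's inequality and the fact that $u$ is a Lipschitz function of $p$. For the loss, use the fact that all proportions are bounded below and that $\ell_n$ is at least a constant times the squared error in the leaving rate.

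Choose a constant $\lambda>0$ so small that $I_\mu(Y_j)\le I_\mu(X)+CE_\mu\omega_j^2$ for all $\mu$. Equation (A3.6) gives $\lambda^2I_1(v)\le C(\Lambda+\Omega)$. With Appendix 1, this is the lower bound.

For the upper bound, start with weights $Q$, and let $a_j$ be the weighted mean of $f_j$. After bout $j$, multiply the weight of $f$ by $1+\zeta(f_j-a_j)y_j$, where $\zeta>0$ is a small constant. The total weight remains $1$. With $\rho$ as in Part 5 of Appendix 2 and $\lambda=1$, Jensen's inequality gives

$$\sum E\int\log\{1+\zeta(d_j-e_j)y_j\}\,d\rho\le I_1(v).$$

Given the environment, $\rho$ is independent of the foraging. By equation (A2.1), $y_j$ has conditional mean $-\chi e_j+O_N(\omega_j)$, with $\chi$ between positive constants. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, the $j$th term is at least

$$Ee_j^2/C-C(m_j+E\omega_j^2).$$

Equation (A1.1) now gives $\sum Ee_j^2\le C(I+\Omega)$. The loss in bout $j$ is at most $C(e_j^2+\omega_j^2)$, which completes the proof.

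## APPENDIX 5

## Brownian Drift

*Part 1. The lower bound*

Fix $\eta$. Divide time into segments of length $l$, a multiple of $N$ asymptotic to $q^{-3/4}$. Condition on the past of both animal and environment at the start of a segment. Apply Theorem 1(a) within the segment, with $M=\lceil q^{-1/8}\rceil$. Then $\Delta\le Cq^{-1/8}$ for small $q$.

With probability $1-o(1)$, the segment starts more than $q^{1/10}$ from the ends of $K$. The path then stays within $q^{1/10}$ of its starting point and coincides with a free Brownian motion, except with probability smaller than any power of $q$.

For free Brownian motion from a known point, the filtering variance solves $P'=q-P^2$ with $P(0)=0$ (Kalman & Bucy, 1961). By Duncan's identity the information is

$$\tfrac12\log\cosh(l\sqrt q)\sim\tfrac12l\sqrt q.$$

This is of order $q^{-1/4}$ and dominates $\Delta$. Equation (A1.2) transfers the lower bound to the reflected path. Outside the exceptional event, the price changes by $o(1)$ over the segment. Summing over segments, and letting $q$ and then $\eta$ tend to zero, proves the first assertion of Theorem 4.

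*Part 2. The exponentially weighted rule*

Take $\alpha=\sqrt q$. From equation (14),

$$D_n-1/\alpha=e^{-\alpha T_n}(D_{n-1}-1/\alpha)+O(\alpha).$$

Hence $1/D_n=\alpha+O(\alpha^2)$. Put $e_n=U(\theta_n)-u(S_n)$ and $z_n=g_{i_n}(\theta_n)/\sigma(\theta_n)$. Projection cannot increase the error, so

$$|U(\theta_{n+1})-u(S_n)|\le|e_n+\alpha z_n|+O(\alpha^2).$$

By equation (A2.1), $z_n$ has conditional mean $-\chi_n\bar T_ne_n$. Its conditional second moment is $\bar T_n+O(|e_n|)$, since $\sigma=\sigma_0$. Reflection pushes $u$ towards every point of $K$. Itô's formula over the interval $[S_n,S_{n+1}]$ therefore gives, conditionally on the past,

$$Ee_{n+1}^4\le(1-\alpha/C)e_n^4+O(\alpha^2e_n^2+\alpha^4), \tag{A5.1}$$

$$Ee_{n+1}^2\le e_n^2-2\alpha\bar T_ne_n^2+(\alpha^2+q)\bar T_n+O(\alpha|e_n|^3+\alpha^2|e_n|+\alpha^3). \tag{A5.2}$$

Equation (A5.1) implies $Ee_n^4=O(\alpha^2)$ after a finite initial period. The remainder in (A5.2) then has mean $O(\alpha^{5/2})$.

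Group the patches into blocks of $\lceil q^{-3/4}\rceil$, and let $\tilde c_n$ be the price at the start of the block containing patch $n$. Multiply equation (A5.2) by $\tilde c_n$ and sum over $S_n<t$. The terms $e_n^2-e_{n+1}^2$ telescope within blocks, and contribute at most $O(\alpha)$ per block in expectation after the initial period. Thus

$$2\alpha\,E\sum\tilde c_n\bar T_ne_n^2\le2\alpha^2E\sum\tilde c_n\bar T_n+O(\alpha^{5/2}t)+o(t).$$

The root mean square of $c_n-\tilde c_n$ is $O(q^{1/8})$. By the Cauchy–Schwarz inequality, replacing $\tilde c_n$ by $c_n$ changes each side by $O(\alpha^2q^{1/8}t)+o(t)$. Also $t^{-1}E\sum c_n\bar T_n$ tends to $\bar c$ as $t\to\infty$ and then $q\to0$. Finally, Taylor's theorem gives

$$L=\tfrac12E\sum c_n\bar T_ne_n^2+O\Big(E\sum|e_n|^3\Big).$$

Hence $\limsup L/t\le(1+o(1))\frac12\bar c\,\alpha$, which proves Theorem 4.
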